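# Controllability of Directed Stochastic Kronecker Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of driver nodes is studied for directed stochastic Kronecker networks with $n$ nodes, generated by a fixed initiator $P$ of any size with entries in $(0,1)$. The edge weights are arbitrary prescribed nonzero numbers, so unweighted networks are included. Two constants $\kappa\le\kappa_0$, which measure how $P$ acts on power means, separate three regimes. The following statements hold with probability tending to one. If $\kappa>1$, the network is controllable from each single node. If $\kappa<1<\kappa_0$, the number of driver nodes lies between two powers of $n$ whose exponents belong to $(0,1)$ and coincide for almost every such initiator. If $\kappa_0<1$, all but a vanishing fraction of the nodes must be driven. The boundary cases $\kappa=1$ and $\kappa_0=1$ are not treated. The main tool is a single-input controllability theorem for sparse inhomogeneous random digraphs satisfying an expansion condition. An example shows that almost all nodes may need inputs even when every expected degree grows polynomially.

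## 1. Introduction

The controllability of a given linear system can be decided by the Kalman rank condition or the PBH test [7]. For a network, the more pressing question is how many nodes must receive inputs.

When the edge weights are free parameters, the minimum number of inputs is determined by a maximum matching [14]. When the weights are prescribed, it is the largest geometric multiplicity of an eigenvalue [23]. If each input must act on a single node, finding the minimum is NP-hard [18]. Prescribed weights are also harder to handle in random networks, because exact cancellations must be excluded at all eigenvalues at once. Godsil's conjecture that almost all graphs are controllable was proved in [19], and dense directed Erdős–Rényi graphs were treated in [15]. Both works concern identically distributed edges.

Hao, Wang, Duan and Chen [6] characterized the controllability of a Kronecker product of two networks through the Jordan chains of its factors. One of their motivations was that the Internet, web graphs and social networks are well fitted by Kronecker graphs [13]. The fitted model, however, is the *stochastic* Kronecker graph, in which a Kronecker power specifies only the edge probabilities. A sample has no product structure, so the criterion of [6] does not apply. Its edge probabilities can differ by powers of the network size, so the results of [15,19] do not apply either. For undirected versions of the model, connectivity and the giant component were studied in [8,16,20], and degrees and subgraphs in [10]. Perfect matchings were studied for symmetric two-node initiators in [1]. These combinatorial properties do not decide controllability with prescribed weights.

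This paper shows how the controllability of the sampled network can be read from its small factor. There are three contributions. First, random digraphs with independent edges and expanding edge probabilities are shown to be controllable from any prescribed nonzero input vector, with high probability. Second, for directed stochastic Kronecker networks with initiator entries in $(0,1)$, the thresholds for one driver node and for a vanishing fraction of driver nodes are determined. The growth exponent between the thresholds is found for almost every initiator. None of these quantities depends on the nonzero weights. Third, the first threshold is shown to be a degree condition for two-node initiators, but not in general.

Section 2 collects the tools, and Section 3 sets up the model. Section 4 proves the main theorems. Section 5 examines degree conditions, and Section 6 concludes.

## 2. Notations and Preliminaries

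### 2.1 Notations

Logarithms are natural, $H$ denotes Shannon entropy, and $e_x$ is a unit column vector. The support of a vector $v$ is $\operatorname{supp}v$. An event holds *with high probability* (w.h.p.) if its probability tends to one. For a positive vector $q\in\mathbb R^N$, the power means are
$$M_r(q)=\Big(\frac1N\sum_i q_i^r\Big)^{1/r}\quad(r\ne0),\qquad M_0(q)=\Big(\prod_i q_i\Big)^{1/N}.$$

The *type* of a word in $\{1,\dots,N\}^k$ is the row vector of its letter frequencies. There are at most $(k+1)^N$ types, and the set $V_\alpha$ of words of type $\alpha$ satisfies [2]
$$(k+1)^{-N}e^{kH(\alpha)}\le |V_\alpha|\le e^{kH(\alpha)}.\tag{1}$$
The same holds for joint types of pairs of words, with $N^2$ in place of $N$. The uniform probability vector is denoted by $\alpha_0$.

### 2.2 Stochastic Kronecker Network

Fix $N\ge2$ and an *initiator* $P\in(0,1)^{N\times N}$. The stochastic Kronecker network of order $k$ has node set $V=\{1,\dots,N\}^k$, of size $n=N^k$. An edge from $y$ to $x$ is present when $\xi_{xy}=1$, where the $\xi_{xy}$, $x,y\in V$, are independent Bernoulli variables with means
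$$p_{xy}=[P^{\otimes k}]_{xy}=\prod_{l=1}^kP_{x_ly_l}.\tag{2}$$
Asymptotic statements about this model refer to $k\to\infty$.

### 2.3 Useful Lemmas and Definitions

Four classical results are used.

- *PBH test* [7]. The pair $(A,B)$ is controllable if and only if no left eigenvector $v$ of $A$ satisfies $vB=0$.
- *Kneser's inequality* [11]. Nonempty compact subsets of a torus satisfy $|X+Y|\ge\min\{1,|X|+|Y|\}$, where $|\cdot|$ is the Haar probability measure.
- *Minimax theorem* [21]. If $f(K,q)$ is continuous, concave in $K$ on a compact convex set, and convex in $q$ on a convex set, then $\max_K\inf_qf=\inf_q\max_Kf$.
- *McDiarmid's inequality* [17]. Suppose that a function $f$ of $k$ independent variables changes by at most $c$ when one variable changes. Then each of the events $\pm(f-\mathbb Ef)\ge t$ has probability at most $e^{-2t^2/(kc^2)}$.

Part (b) of the next lemma is a version of the Halász comparison with a sparser random sum [5,9,22]. A proof is included because the probabilities here are unequal.

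**Lemma 1.** Let $\xi_y$ be finitely many independent Bernoulli variables with means $p_y\le1/2$, and let $a_y\in\mathbb C$. Put
$$d=\sum_{y:\,a_y\neq0}p_y,\qquad \rho=\max_{z\in\mathbb C}\mathbb P\Big(\sum_y\xi_ya_y=z\Big).$$

(a) One has $\rho\le\exp(-\min\{1,d\}/8)$.

(b) Let $m\ge1$ be an integer and $0<\mu\le1/(2m^2)$. Let the $\zeta_y$ be independent, each being the difference of two independent Poisson variables of mean $\mu p_y/2$. Then
$$\rho\le\frac1m\,\mathbb P\Big(\sum_y\zeta_ya_y=0\Big)+e^{-d/(2m^2)}.$$

**Proof:** (a) Choose a set of indices with $a_y\ne0$ whose means have sum $d'\in[\min\{1,d\}/4,\,1/2]$. Condition on all other variables. Exactly one chosen variable equals $1$ with probability at least $d'(1-d')\ge d'/2$. Hence the chosen terms sum to zero with probability at most $1-d'/2$. They sum to a given nonzero value with probability at most $d'\le1-d'/2$.

(b) Assume $d>0$. The additive group generated by the $a_y$ is free abelian of finite rank, so its characters $\chi$ form a torus. Put
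$$f(\chi)=\sum_yp_y\big(1-\operatorname{Re}\chi(a_y)\big)=\tfrac12\sum_yp_y|1-\chi(a_y)|^2.$$
Then $\int f=d$. Since $|1-p_y+p_y\chi(a_y)|^2\le\exp[-p_y(1-\operatorname{Re}\chi(a_y))]$, Fourier inversion gives
$$\rho\le\int e^{-f/2},\qquad \mathbb P\Big(\sum_y\zeta_ya_y=0\Big)=\int e^{-\mu f}.$$

Let $\mathbb T_t=\{f\le t\}$. The function $\sqrt f$ is subadditive, so the $m$-fold sumset of $\mathbb T_t$ lies in $\mathbb T_{m^2t}$. For $t<d/m^2$, the latter set has measure less than one, and Kneser's inequality gives $m|\mathbb T_t|\le|\mathbb T_{m^2t}|$. Therefore
$$\int e^{-f/2}=\frac12\int_0^\infty|\mathbb T_t|e^{-t/2}dt\le\frac1m\int e^{-f/(2m^2)}+e^{-d/(2m^2)}.$$
The claim follows because $\mu\le1/(2m^2)$. ∎

**Definition 1.** Let $[p_{xy}]$ be an $n\times n$ matrix with entries in $[0,1/2]$, and write $d(x,S)=\sum_{y\in S}p_{xy}$. The matrix is *$D$-expanding* if, for the matrix and also for its transpose, each nonempty index set $S$ satisfies at least one of the following:

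(E1) $\sum_x\min\{1,d(x,S)\}\ge(|S|+D)\log^2n$;

(E2) $d(x,S)\ge D$ for at least $0.99n$ indices $x$.

## 3. Model Formulation

Let $w_{xy}$ be nonzero real numbers, prescribed before the edges are drawn. They may depend on $k$, and no bounds on them are assumed. For a set $\Omega\subseteq V$ of driver nodes, consider
$$\dot{\mathbf x}(t)=A\mathbf x(t)+B\mathbf u(t),\qquad A=[w_{xy}\xi_{xy}],\qquad B=[e_x]_{x\in\Omega}.\tag{3}$$
Let $N_D$ be the least $|\Omega|$ for which (3) is controllable.

Let $\operatorname{mat}(A)$ be the size of a maximum matching, that is, the largest number of nonzero entries in distinct rows and columns. The PBH test at zero gives
$$N_D\ge n-\operatorname{rank}A\ge n-\operatorname{mat}(A).\tag{4}$$

The thresholds will be expressed through
$$\kappa_r=\inf_{q>0}\frac{M_r(Pq)}{M_r(q)},\qquad \kappa=\inf_{r<1}\kappa_r.$$
The number $\kappa_0^N$ is the capacity of $P$, familiar from matrix scaling [4].

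For a probability row vector $\alpha$ and an $N\times N$ row-stochastic matrix $K$, define
$$F_P(\alpha,K)=\sum_{i,j}\alpha_iK_{ij}\log\frac{P_{ij}}{K_{ij}},\qquad \psi_P(\alpha)=\max_{K:\,H(\alpha K)\ge H(\alpha)}F_P(\alpha,K),$$
and put $\psi=\min\{\psi_P,\psi_{P^T}\}$. The exponents will be
$$\delta^-=\sup_{\psi(\alpha)<0}\frac{H(\alpha)}{\log N},\qquad \delta^+=\sup_{\psi(\alpha)\le0}\frac{H(\alpha)}{\log N},$$
$$\gamma=\max_{\alpha,K}\frac{\min\{H(\alpha),\,H(\alpha K),\,H(\alpha)+F_P(\alpha,K)\}}{\log N}.$$

By (1) and (2), for each joint type $[\alpha_iK_{ij}]$, the expected number of nonzero entries $A_{xy}$ with $(x,y)$ of that joint type is
$$n^{o(1)}e^{k[H(\alpha)+F_P(\alpha,K)]}.\tag{5}$$

**Remark 1.** Thus $\psi_P(\alpha)$ is the growth rate of the expected in-degree of a node of type $\alpha$, counting only neighbors in classes of at least the same entropy. Smaller classes are discarded because they are too small to be matched to $V_\alpha$.

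## 4. Main Results

General random digraphs are considered first. The expansion of Kronecker powers is then established, and the two results are combined to estimate $N_D$.

### 4.1 Random digraphs with expanding edge probabilities

**Theorem 1.** There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$ and $\log^3n\le D\le\sqrt n$. Let $A=[w_{xy}\xi_{xy}]$ be an $n\times n$ matrix, where the $w_{xy}$ are fixed and nonzero, and the $\xi_{xy}$ are independent Bernoulli variables whose matrix of means is $D$-expanding. Then, for every fixed nonzero $b\in\mathbb R^n$,
$$\mathbb P\big((A,b)\text{ is uncontrollable}\big)\le e^{-\sqrt D/10}.$$

**Proof:** The hypotheses are invariant under transposition. By the PBH test, it is enough to bound the probability that a right eigenvector $v$ of $A$ satisfies $b^Tv=0$. In this proof, $V$ is the index set, eigenvectors are right eigenvectors, and $n$ is large.

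*Step 1: Vectors satisfying most eigenvector equations have large support.* Let $\mathcal E$ be the following event. For $C\in\{A,A^T\}$, all $\lambda,\beta\in\mathbb C$ and all $v\ne0$,
$$|\operatorname{supp}((C-\lambda I)v+\beta b)|\le D\quad\Longrightarrow\quad|\operatorname{supp}v|>0.9n.\tag{6}$$
It will be shown that $\mathbb P(\mathcal E)\ge1-4e^{-D}$.

Suppose that (6) fails for $C$. Choose a counterexample whose support $S$ has minimum size $s\le0.9n$, and let $T=\operatorname{supp}((C-\lambda I)v+\beta b)$. Form a matrix $\Phi(z)$ with rows indexed by $V\setminus T$. Its columns are those of $C-zI$ indexed by $S$, together with $b$. The last column is omitted if $b$ vanishes outside $T$. Let $s'\le s+1$ be the number of columns.

For any $z$, a nonzero vector in $\ker\Phi(z)$ has a nonzero $S$-part. By minimality, this part has no zero coordinate. Hence $\dim\ker\Phi(z)\le1$. There are two cases.

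- If $\Phi(z)$ has full column rank over $\mathbb C(z)$, choose $s'-1$ rows that are independent at $z=\lambda$. Extend them to a set $R$ of $s'$ rows with $\det\Phi_R(z)\not\equiv0$. Then $\lambda$ is one of the at most $s$ roots of this determinant.
- Otherwise $\ker\Phi(0)\ne0$. Replace the counterexample by one with $\lambda=0$, keeping $S$ and $T$. Let $R$ consist of $s'-1$ rows that are independent at $0$.

In both cases $\ker\Phi_R(\lambda)=\ker\Phi(\lambda)$ is a line. Consequently, the sets $S,T,R$ and the rows of $C$ in $R$ determine at most $s+1$ candidates for $\lambda$ and the line spanned by $(v,\beta)$, each with $\operatorname{supp}v=S$. The rows outside $R\cup T$ are independent of these data and of one another. Each must satisfy its equation, and Lemma 1 bounds the probability that it does.

If $S$ satisfies (E1), Lemma 1(a) shows that a candidate survives with probability at most
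$$\exp\Big(-\tfrac18\big[(s+D)\log^2n-(s+1+D)\big]\Big).$$
For each $s$, there are at most $(n+1)^{2s+D+2}$ choices of $S,T,R$ and a candidate. The total contribution is at most $\sum_{s\ge1}e^{-s-D}\le e^{-D}$.

If $S$ satisfies (E2), at least $0.08n$ rows outside $R\cup T$ have $d(x,S)\ge D$. By Lemma 1(b) with $m=\lfloor D^{1/4}\rfloor$, each satisfies its equation with probability at most $2D^{-1/4}$. The total contribution is at most
$$8^n(n+1)(2D^{-1/4})^{0.08n}\le e^{-D}.$$
Summing over the two choices of $C$ proves the claim.

*Step 2: A fixed subspace rarely contains an eigenvector.* For deterministic $v$, put
$$\rho_x(v)=\max_z\mathbb P\Big(\sum_yw_{xy}\xi_{xy}v_y=z\Big),$$
and let $\rho(v)$ be the $\lceil n/10\rceil$th largest of these $n$ numbers. These are deterministic functions of $v$ with finitely many values. Define the random variable $\rho^*$ as the maximum of $\rho(v)$ over all eigenvectors of $A$.

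Call a subspace $L\subset\mathbb C^n$ *admissible* if $L=\{v:b^Tv=0\}$, or if $L$ is defined by linear equations that together involve at most $D$ coordinates. For a fixed admissible $L$ of codimension $j\ge1$ and any $t>0$, it will be shown that
$$\mathbb P\big(\mathcal E,\ \rho^*\le t,\ L\text{ contains an eigenvector}\big)\le n(2t)^j.\tag{7}$$

Fix a rule that selects a nonzero vector from each nonzero subspace. Let the columns of $Z$ form a basis of $L$, and put $\Psi(z)=(A-zI)Z$. This matrix has size $n\times(n-j)$. If $u^T\Psi(z)=0$, then $(A^T-zI)u$ annihilates $L$, so it is a multiple of $b$ or has at most $D$ nonzero entries. On $\mathcal E$, every nonzero left kernel vector of $\Psi(z)$ therefore has more than $0.9n$ nonzero entries.

Take an outcome in the event in (7). Choose $\lambda$ with $\ker\Psi(\lambda)\neq0$, let $v$ be the vector selected from $Z\ker\Psi(\lambda)$, and choose $z_0$ outside the spectrum of $A$.

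Delete $j$ rows one at a time. Before each deletion, both $\Psi(\lambda)$ and $\Psi(z_0)$ have more remaining rows than columns. Each thus has a nonzero left kernel vector supported on the remaining rows. Delete a row $x$ that lies in both supports and satisfies $\rho_x(v)\le t$. There are at least $0.7n$ choices, and the deletion changes neither right kernel.

This produces at least $(0.7n)^j$ sequences $J$ of $j$ distinct rows with the following properties:

1. $\det\Psi_{V\setminus J}(z)\not\equiv0$.
2. For some root $\lambda$ of this determinant, the vector $v$ selected from $Z\ker\Psi_{V\setminus J}(\lambda)$ satisfies $\rho_x(v)\le t$ and $(Av)_x=\lambda v_x$ for all $x\in J$.

For a fixed $J$, condition on the rows of $A$ outside $J$. If the first property holds, these rows determine at most $n$ pairs $(\lambda,v)$. Each pair has the second property with probability at most $t^j$. The expected number of such sequences is therefore at most $n^{j+1}t^j$, and Markov's inequality gives (7).

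*Step 3: The variable $\rho^*$ is small.* Put $\Delta=\sqrt D$, $j=\lfloor\Delta/6\rfloor$ and $t_0=e^{-\Delta/4}$. For $t\ge t_0$, let
$$\mathcal E_t=\mathcal E\cap\{t/2<\rho^*\le t\}.$$

For each $x$ with $d(x,V)\ge D$, construct a random subspace $L_x$, independently of $A$, as follows. Set $\mu=\Delta/d(x,V)\le1/512$, and take $\zeta_y$ as in Lemma 1 with $p_y=p_{xy}$. Let $g_1,\dots,g_j$ be independent copies of the vector $(w_{xy}\zeta_y)_y$, and put
$$L_x=\{v:g_1^Tv=\dots=g_j^Tv=0\}.$$

Call $g_i$ *regular* if its support has at most $3\Delta$ elements and is not contained in the union of the earlier supports. If all $g_i$ are regular, then $L_x$ is admissible and has codimension $j$.

Suppose that $g_1,\dots,g_{i-1}$ are regular. Their supports cover at most $D/2$ indices, so the sum of $\mu p_{xy}$ over the other indices is at least $\Delta/2$. Since $\mathbb P(\zeta_y\ne0)\ge\mu p_{xy}/2$, the vector $g_i$ vanishes on all those indices with probability at most $e^{-\Delta/4}$. Its support size is bounded by a Poisson variable of mean $\Delta$, which exceeds $3\Delta$ with probability at most $e^{-\Delta}$. Thus $g_i$ is regular with conditional probability at least $1-2t_0$.

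Now fix an outcome in $\mathcal E_t$ and an eigenvector $v$ with $\rho(v)>t/2$. Its support $S$ has more than $0.9n$ elements. Such a set cannot satisfy (E1), so it satisfies (E2). Hence some $x$ has both $\rho_x(v)>t/2$ and $d(x,S)\ge D$. For this $x$, Lemma 1(b) with $m=16$ gives
$$\mathbb P(g_i^Tv=0)\ge8t-16e^{-D/512}\ge6t.$$
Each successive $g_i$ is therefore regular and annihilates $v$ with conditional probability at least $4t$. With probability at least $(4t)^j$, the subspace $L_x$ is admissible of codimension $j$ and contains $v$.

On the other hand, (7) can be applied conditionally on $L_x$ whenever $L_x$ is admissible of codimension $j$. Summing over $x$ yields
$$(4t)^j\,\mathbb P(\mathcal E_t)\le n^2(2t)^j.$$
Thus $\mathbb P(\mathcal E_t)\le n^22^{-j}$. Summing over the values $t=1,\frac12,\frac14,\dots$ that are at least $t_0$ gives
$$\mathbb P(\mathcal E,\ \rho^*>t_0)\le\Delta n^22^{-j}.$$

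*Step 4: Conclusion.* Apply (7) with $L=\{v:b^Tv=0\}$ and $t=t_0$. The required probability is at most
$$4e^{-D}+\Delta n^22^{-\lfloor\Delta/6\rfloor}+2ne^{-\Delta/4}.$$
Since $\Delta\ge\log^{3/2}n$ and $(\log2)/6>1/10$, this is at most $e^{-\Delta/10}$ for large $n$. ∎

**Remark 2.** Comparing matrix rows with sparser random vectors is an idea of Kahn, Komlós and Szemerédi [9], who used it for the singularity problem. Excluding kernel vectors of small support first is a standard device in that problem, whose study began with Komlós [12]. Here the comparison is made through (7), which treats all eigenvalues at once and does not require identically distributed rows.

### 4.2 Expansion of Kronecker powers

For a stochastic matrix $K$, let $K^\varepsilon$ have entries $(1-\varepsilon)K_{ij}+\varepsilon/N$. Concavity of entropy gives
$$H(\alpha K^\varepsilon)\ge(1-\varepsilon)H(\alpha K)+\varepsilon\log N.\tag{8}$$

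**Lemma 2.** The function $\psi$ is continuous, $\psi(\alpha_0)=\log\kappa_0$, and $\min_\alpha\psi(\alpha)=\log\kappa$.

**Proof:** Upper semicontinuity of $\psi_P$ follows from compactness. Let $K$ be optimal at $\alpha$. If $\alpha\ne\alpha_0$, then (8) shows that $K^\varepsilon$ is feasible in a neighborhood of $\alpha$ for every $\varepsilon\in(0,1)$. If $\alpha=\alpha_0$, then $K$ is doubly stochastic and is feasible everywhere. This gives lower semicontinuity.

The remaining claims use the Gibbs identity
$$\max_\beta\sum_j\beta_j\log(c_j/\beta_j)=\log\sum_jc_j,$$
where $c>0$ and $\beta$ ranges over probability vectors.

At $\alpha_0$, the constraint on $K$ is $\alpha_0K=\alpha_0$. Introduce multipliers $\log q_j$ and apply the minimax theorem. This gives
$$\psi_P(\alpha_0)=\inf_{q>0}\frac1N\Big[\sum_i\log(Pq)_i-\sum_j\log q_j\Big]=\log\kappa_0.$$
Transposing the doubly stochastic matrix $K$ shows that $\psi_{P^T}(\alpha_0)$ has the same value.

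For general $\alpha$, one has
$$\psi_P(\alpha)=\max_K\inf_{s>0}\Big[F_P(\alpha,K)+\frac{H(\alpha K)-H(\alpha)}s\Big].$$
Moreover, $H(\beta)=\inf_{q>0}\big[s\sum_j\beta_j\log q_j+\log\sum_jq_j^{-s}\big]$ for every $s>0$. Apply the minimax theorem first in $(K,1/s)$ and then in $(K,\log q)$. The Gibbs identity yields
$$\psi_P(\alpha)=\inf_{s>0,\,q>0}\Big[\sum_i\alpha_i\log(Pq)_i-\frac{H(\alpha)}s+\frac1s\log\sum_jq_j^{-s}\Big].$$
The minimum of the bracket over $\alpha$ is $\log[M_{-s}(Pq)/M_{-s}(q)]$. Hence $\min\psi_P=\inf_{r<0}\log\kappa_r(P)$.

Finally, let $r,r'<1$ satisfy $1/r+1/r'=1$. The reverse Hölder inequality and its equality case give $M_r(a)=\min_{c>0}c^Ta/(NM_{r'}(c))$ for $a>0$. Therefore
$$\kappa_r(P)=\inf_{c,q>0}\frac{c^TPq}{NM_{r'}(c)M_r(q)}=\kappa_{r'}(P^T).$$
As $r'$ ranges over the negative numbers, $r$ ranges over $(0,1)$. Thus $\min\psi_{P^T}=\inf_{0<r<1}\log\kappa_r(P)$. The order $r=0$ does not lower the infimum, because $\log\kappa_0$ is a value of $\psi$. ∎

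**Theorem 2.** Let $0\le h<\log N$, and suppose that $\psi(\alpha)>0$ whenever $H(\alpha)\ge h$. Let $W$ be the set of nodes whose type has entropy at least $h$. Then there is $c\in(0,1/2)$ such that $[p_{xy}]_{x,y\in W}$ is $n^c$-expanding for all large $k$.

**Proof:** For large $k$, all $p_{xy}$ are at most $1/2$. Also $|W|=(1-o(1))n$ by (1). For a nonempty $S\subseteq W$, put $d(y)=\sum_{x\in S}p_{xy}$. It suffices to verify (E1) or (E2) for these sums, since the other orientation follows on replacing $P$ by $P^T$. All estimates below are uniform in $S$.

By Lemma 2, there is $a>0$ such that $\psi_P\ge3a$ on $\{H\ge h\}$. By uniform continuity, choose $\varepsilon\in(0,1)$ such that $2\varepsilon\log N\le a$ and
$$F_P(\alpha,K^\varepsilon)\ge F_P(\alpha,K)-a\quad\text{for all }\alpha,K.$$
The main estimate is
$$\sum_{y\in W}\min\{1,n^{-\varepsilon}d(y)\}\ge|S|^{1-\varepsilon}n^{\varepsilon-o(1)}.\tag{9}$$

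To prove it, choose $S'\subseteq S$ of a single type $\alpha$ with $|S'|\ge|S|/(k+1)^N$. Let $K$ attain $\psi_P(\alpha)$, and let $X$ be uniform on $S'$. Obtain $Y^0$ by applying the transition matrix $K$ independently to each letter of $X$. Obtain $Y$ by replacing each letter of $Y^0$, independently with probability $\varepsilon$, by a uniform letter. Thus $Y$ arises from $X$ through $K^\varepsilon$. Denote its law by $\pi(y)$ and its conditional law by $\pi(y|x)$.

The relative entropy of $X$ with respect to $\alpha^{\otimes k}$ is $kH(\alpha)-\log|S'|$. The expected type of $Y^0$ is $\alpha K$, so its relative entropy with respect to $(\alpha K)^{\otimes k}$ is $kH(\alpha K)-H(Y^0)$. Relative entropy does not increase under a transition matrix [2], and $H(\alpha K)\ge H(\alpha)$. Hence $H(Y^0)\ge\log|S'|$.

For any set $R$ of positions, the chain rule gives
$$H(Y^0_R)\ge\sum_{l\in R}H(Y^0_l\mid Y^0_1,\dots,Y^0_{l-1}).$$
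Conditioning on the set of positions that are not replaced therefore shows that
$$H(Y)\ge(1-\varepsilon)H(Y^0)+\varepsilon\log n\ge\log\Lambda,\qquad\Lambda=|S'|^{1-\varepsilon}n^\varepsilon.$$

Consider three events.

1. *The event $\pi(Y)\le e^2/\Lambda$.* Let its probability be $\theta$. At most $\Lambda/e^2$ values of $Y$ violate it. If $\theta<1$, then $H(Y)\le\log2+\theta\log n+\log\Lambda-2$. In all cases, $\theta\ge1/\log n$.
2. *The event $\pi(Y|X)\le e^{-ak}p_{XY}$.* Given $X$, the variable $\log[p_{XY}/\pi(Y|X)]$ is a sum of $k$ independent, uniformly bounded terms. Its mean is $kF_P(\alpha,K^\varepsilon)\ge2ak$. By McDiarmid's inequality, the event fails with probability exponentially small in $k$.
3. *The event $Y\in W$.* Given $X$, the expected type of $Y$ is $\alpha K^\varepsilon$. By (8), its entropy is at least $h+\varepsilon(\log N-h)$. Concentration of the letter frequencies shows that this event also fails with exponentially small probability.

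Let $\nu(y)$ be the probability that $Y=y$ and all three events occur. Then
$$\sum_{y\in W}\nu(y)\ge\frac1{2\log n},\qquad \nu(y)\le\min\Big\{\frac{e^2}\Lambda,\frac{e^{-ak}d(y)}{|S'|}\Big\}.$$
Since $\Lambda\le|S'|n^\varepsilon$ and $e^{-ak}\le n^{-2\varepsilon}$, one has $\Lambda\nu(y)\le e^2\min\{1,n^{-\varepsilon}d(y)\}$. Summation proves (9).

Now take a small constant $\eta\in(0,1)$, and put $D=n^{\varepsilon\eta/2}$. If $|S|\le n^{1-\eta}$, the right side of (9) is at least $|S|n^{\varepsilon\eta-o(1)}$. This gives (E1).

If $|S|>n^{1-\eta}$, the right side of (9) is at least $2n^{1-\eta}$. The set $U=\{y:d(y)\ge n^{\varepsilon-\eta}\}$ then has at least $n^{1-\eta}$ elements. As in the blowing-up lemma [2], apply McDiarmid's inequality to the Hamming distance from a uniform word to $U$. The lower tail shows that its mean is at most $k\sqrt{\eta\log N/2}$. The upper tail then shows that all but $o(n)$ words are within distance $k\sqrt{\eta\log N}$ of $U$.

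Changing one letter of $y$ multiplies $d(y)$ by at least $P_{\min}=\min_{i,j}P_{ij}$. All but $o(n)$ words therefore satisfy
$$d(y)\ge n^{\varepsilon-\eta}P_{\min}^{\,k\sqrt{\eta\log N}}\ge n^{\varepsilon/2}\ge D,$$
provided that $\eta$ is small enough in terms of $P$ and $\varepsilon$. This gives (E2). ∎

### 4.3 The number of driver nodes

**Theorem 3.** Fix $P\in(0,1)^{N\times N}$ and $\epsilon>0$. The following statements hold for the network (2)-(3), with probability estimates that are uniform in the prescribed nonzero weights.

1. If $\kappa>1$, there is $c>0$ such that, for large $k$, with probability at least $1-e^{-n^c}$ the pair $(A,e_x)$ is controllable for every node $x$. In particular, $N_D=1$ w.h.p.
2. If $\kappa<1<\kappa_0$, then $0<\delta^-\le\delta^+<1$, and w.h.p.
$$n^{\delta^--\epsilon}\le N_D\le n^{\delta^++\epsilon}.$$
Among the initiators $tP$ in this regime, $\delta^-=\delta^+$ except for at most countably many $t$. Equality thus holds for almost every initiator in the regime.
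3. If $\kappa_0<1$, then $\gamma<1$, and w.h.p. $n-N_D\le n^{\gamma+\epsilon}$. If also $\gamma>0$, then w.h.p. $n-N_D\ge n^{\gamma-\epsilon}$.

**Proof:** It suffices to treat small $\epsilon$.

*Case 1.* By Lemma 2, $\psi$ is positive everywhere. Theorem 2 applies with $h=0$ and $W=V$. Apply Theorem 1 to each of the $n$ vectors $e_x$ and take a union bound.

*Case 2.* By Lemma 2, the set $\{\psi<0\}$ is nonempty and relatively open, so $\delta^->0$. The set $\{\psi\le0\}$ is compact and omits $\alpha_0$, so $\delta^+<1$.

For the upper bound, apply Theorem 2 with $h=(\delta^++\epsilon/2)\log N$. Drive all nodes outside $W$ and one fixed node $x_0\in W$. By (1), at most $n^{\delta^++\epsilon}$ nodes are used. A left eigenvector of $A$ that vanishes on them restricts to a left eigenvector of $A[W,W]$ that vanishes at $x_0$. By Theorem 1, w.h.p. no such vector exists.

For the lower bound, choose $\alpha$ with $\psi(\alpha)<0$ and $H(\alpha)>(\delta^--\epsilon/2)\log N$. Matchings are invariant under transposition, so assume $\psi_P(\alpha)<0$. By compactness, there is $\eta>0$ such that, for all $\alpha'$ near $\alpha$,
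$$H(\alpha'K)\ge H(\alpha')-\eta\quad\Longrightarrow\quad F_P(\alpha',K)\le-\eta.$$

Take types $\alpha'=\alpha'(k)$ tending to $\alpha$, and consider the rows in $V_{\alpha'}$. By (1), only $o(|V_{\alpha'}|)$ columns have a type of entropy below $H(\alpha')-\eta$. By (5) and Markov's inequality, these rows w.h.p. have only $o(|V_{\alpha'}|)$ nonzero entries in all other columns. Every matching then misses at least half of these rows, and (4) gives the lower bound.

Replacing $P$ by $tP$ adds $\log t$ to $\psi$. Hence $\delta^+(tP)\le\delta^-(t'P)$ whenever $t'<t$. The open intervals $(\delta^-(tP),\delta^+(tP))$ are therefore disjoint, and at most countably many are nonempty. Both exponents are semicontinuous in $P$, so Fubini's theorem gives the assertion for almost every initiator.

*Case 3.* The equality $\gamma=1$ would require $\alpha=\alpha K=\alpha_0$ and $F_P(\alpha_0,K)\ge0$. This is impossible when $\kappa_0<1$.

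A matching meets a block $V_\alpha\times V_\beta$ in no more entries than the block has rows, columns, or nonzero entries. Summing over the polynomially many blocks and using (1) and (5) gives $\mathbb E\operatorname{mat}(A)\le n^{\gamma+o(1)}$. The upper bound follows from (4) and Markov's inequality.

Now let $0<\epsilon<\gamma$, and put $\ell=n^{\gamma-\epsilon/2}$. Choose a joint type with positive entries close to a maximizer in the definition of $\gamma$. Let $\mathcal B\subseteq V_\alpha\times V_\beta$ be the set of pairs of that joint type. It contains no diagonal pair, and $p_{xy}$ is constant on it. It is a biregular bipartite graph, by symmetry under permutations of positions. The joint type can be chosen so that $|V_\alpha|$, $|V_\beta|$ and $\sum_{\mathcal B}p_{xy}$ are all at least $\ell$.

Set $r_{xy}=\ell/|\mathcal B|$ on $\mathcal B$ and $r_{xy}=0$ elsewhere. Then $r_{xy}\le p_{xy}$, and all row and column sums of $[r_{xy}]$ are at most one. Averaging over partitions gives $V=V'\sqcup V''$ with $\sum_{V'\times V''}r_{xy}\ge\ell/4$.

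Expose the rows of $A[V',V'']$ one at a time, maintaining an increasing column basis $C$ of the exposed rows. A vector in their span is determined by its entries in $C$. Since $p_{xy}\le1/2$, the next row $x$ raises the rank with conditional probability
$$\theta_x\ge1-\prod_{y\in V''\setminus C}(1-p_{xy})\ge\frac12\sum_{y\in V''\setminus C}r_{xy}.$$
Let $\varrho$ be the final rank. The bound on column sums gives $\sum_x\theta_x\ge(\ell/4-\varrho)/2$.

A Bernoulli variable $\xi$ of mean $\theta$ satisfies $\mathbb Ee^{\theta/2-\xi}\le1$. Applying this row by row gives $\mathbb Ee^{\ell/16-5\varrho/4}\le1$. Hence $\varrho\ge\ell/40$ w.h.p.

Let $U\subseteq V'$ index a row basis of $A[V',V'']$, and drive all nodes outside $U$. If $vA=\lambda v$ and $\operatorname{supp}v\subseteq U$, then $vA$ vanishes on $V''$, which forces $v=0$. Thus $n-N_D\ge\varrho\ge n^{\gamma-\epsilon}$ w.h.p. ∎

**Remark 3.** The structural input number of [14] and the exact input number of [23] both lie between $\max\{1,n-\operatorname{mat}(A)\}$ and $N_D$. Every lower bound on $N_D$ above comes from matchings, so Theorem 3 holds for these two numbers as well. Generic weights, and inputs attached to many nodes, therefore change neither the thresholds nor the exponents determined there.

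**Remark 4.** If $P$ is diagonalizable, then so is $P^{\otimes k}$, and it has at most $(k+1)^N$ distinct eigenvalues. The deterministic Kronecker network with this matrix needs at least $n/(k+1)^N$ driver nodes. When $\kappa>1$, an unweighted sample with the same mean w.h.p. needs only one.

## 5. Degree Conditions Revisited

### 5.1 Problem Statement

Let $\sigma$ be the smallest of all row and column sums of $P$. The smallest expected in-degree or out-degree of the network is $\sigma^k$. Evaluating $\psi$ at the vertices of the simplex shows that $\kappa\le\sigma$.

For many networks, the number of driver nodes was found in [14] to be governed mainly by the degree distribution. The role of the low-degree nodes was emphasized in [3]. This raises the question of whether $\sigma>1$ is sufficient for single-node controllability.

### 5.2 Two-node Initiators

For $N=2$, the answer is affirmative.

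**Corollary 1.** If $P\in(0,1)^{2\times2}$, then Theorem 3 holds with
$$\kappa=\sigma=\min\{P_{11},P_{22}\}+\min\{P_{12},P_{21}\},\qquad \kappa_0=\sqrt{P_{11}P_{22}}+\sqrt{P_{12}P_{21}}.$$

**Proof:** The four row and column sums are the sums of one diagonal and one off-diagonal entry. This gives the formula for $\sigma$. It also shows that $P$ dominates, entrywise, $\sigma$ times a doubly stochastic matrix. For $r<1$, the function $M_r$ is increasing, concave and symmetric, so $M_r(Pq)\ge\sigma M_r(q)$. Hence $\kappa=\sigma$.

Finally,
$$\kappa_0^2=\inf_{t>0}\frac{(P_{11}t+P_{12})(P_{21}t+P_{22})}{t},$$
and the arithmetic–geometric mean inequality evaluates this infimum. ∎

**Example 1.** The initiator fitted in [13] to the Internet at the level of autonomous systems is
$$P=\begin{bmatrix}0.987&0.571\\0.571&0.049\end{bmatrix}.$$
Here $\kappa=0.62$ and $\kappa_0\approx0.791$, so $N_D/n\to1$ in probability in the directed model. Numerically $\gamma\approx0.975$, so this convergence is slow.

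### 5.3 A Counterexample

For larger initiators, the answer is negative. Consider
$$P=\begin{bmatrix}0.9&0.9&0.9\\0.9&0.06&0.06\\0.9&0.06&0.06\end{bmatrix}.$$
Since $\sigma=1.02$, every expected degree grows at least as a positive power of $n$. For $q=(0.12,1,1)^T$, however, $Pq=(1.908,0.228,0.228)^T$. The product of its entries is less than $0.1$, while that of $q$ is $0.12$. Thus $\kappa_0<1$, and w.h.p. all but a vanishing fraction of the nodes must be driven.

Even the two conditions $\sigma>1$ and $\kappa_0>1$ together are insufficient. Form a $5\times5$ initiator with two diagonal blocks: the matrix above, and a $2\times2$ block with all entries $0.9$. Let all other entries equal a small $\tau>0$. Then $\sigma>1$. The doubly stochastic matrix with diagonal blocks
$$\begin{bmatrix}0&1/2&1/2\\1/2&1/4&1/4\\1/2&1/4&1/4\end{bmatrix},\qquad\begin{bmatrix}1/2&1/2\\1/2&1/2\end{bmatrix}$$
gives $\kappa_0^5\ge0.24\cdot1.8^4>1$ by Lemma 2.

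On the other hand, the first block satisfies $M_r(Pq)<M_r(q)$ for some $r<0$ near zero. Extend $q$ by two entries so large that their $r$th powers are negligible. The strict inequality then holds for the $5\times5$ matrix at $\tau=0$, and hence for small $\tau>0$. Therefore $\kappa<1$, and w.h.p. polynomially many driver nodes are needed.

## 6. Conclusions

For directed stochastic Kronecker networks with initiator entries in $(0,1)$ and prescribed nonzero weights, the constants $\kappa$ and $\kappa_0$ separate three regimes: one driver node, polynomially but sublinearly many, and almost all nodes. Both constants are computed from the initiator alone. The single-input theorem behind this result applies to any random digraph with independent edges that meets the hypotheses of Theorem 1.

The critical cases $\kappa=1$ and $\kappa_0=1$ remain open, as does the exponent for any initiator with $\delta^-<\delta^+$. Undirected networks and Laplacian dynamics are also not covered, since the proof of Theorem 1 uses the independence of both the rows and the columns.
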